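# Which nodes must be measured? Global observers for generic networks of identical systems with directed higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor selection for identical nonlinear systems coupled hyperdiffusively through a directed hypergraph. The coupling function is analytic with nonzero linear part, and the output function is analytic and nonconstant. For almost every node dynamics that has a bounded trajectory, we prove that the following are equivalent: the signed Laplacian is observable from the measured nodes; and on every compact set there are global observers with arbitrary exponential rate and error proportional to the noise. "Almost every" refers to a polynomial perturbation, common to all nodes, whose degree depends on the network size. For non-cancelling weights and almost all coupling strengths, the least number of sensors is given by a min–max formula and is found in polynomial time. If the nodes have a linearly unstable equilibrium and the sensors miss a kernel vector of the Laplacian, the worst-case error of every estimator near that equilibrium is at least of the order of the cube root of the noise. On some strongly connected hypergraphs with $N$ nodes, one sensor generically determines the state, while $N-2$ are needed for an error proportional to the noise.

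## I. Introduction

Monitoring or controlling a network of dynamical units usually requires its full state, although few units carry a sensor. One must therefore decide which nodes to measure, and how to recover the others from noisy data.

For nonlinear networks without symmetries, the accepted answer to the first question is graphical: measure one node in each sink component. This rule was proposed in [2]. It was proved in [3] for local observability at almost every state, and Joly [4] obtained global versions for generic vector fields. Identical nodes are excluded from these theorems, and their symmetries can degrade observability [5]. For networks with symmetries, Joly and Percie du Sert [6] proved that synchrony patterns are generically balanced. These results concern exact data. For linear networks, reachability is not enough and rank conditions are needed [7]–[9]. The usual conclusion is that these rank conditions are too conservative for nonlinear systems [3].

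For higher-order interactions, rank tests and structural conditions have been derived for polynomial models [10], [11]. Rizzello, Salzano, Boccaletti, and De Lellis [1] designed an observer for the hyperdiffusive networks of [12]. They give sufficient conditions for local convergence, check them on sample trajectories, and add sensors by a heuristic. They leave global convergence and more general couplings open, and their method does not say how many sensors are necessary.

Our main contribution is a necessary and sufficient condition for the model of [1]. It shows that, for identical nodes and noisy data, the linear rank condition is the right one. We assume analytic functions, a coupling with nonzero linear part, and a nonconstant output.

1. For arbitrary fixed weights and almost every node dynamics, observability of the signed Laplacian yields a noise-robust global observer with any prescribed rate on any compact set. The converse holds for every node dynamics with a bounded trajectory (Theorem 2). The sufficiency argument extends to arbitrary analytic couplings (Theorem 1).
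2. For non-cancelling weights and almost all coupling strengths, we determine the minimum number of sensors and an optimal placement (Theorem 3).
3. For almost all weights and node dynamics, the sink rule still determines the state (Theorem 5). However, near a linearly unstable synchronous equilibrium, a missed kernel vector of the Laplacian forces an error of order at least $\bar\nu^{1/3}$ under noise of size $\bar\nu$. Shared heads can make the exponent arbitrarily small (Theorem 4).

The main difficulty is that the only freedom is one vector field, shared by all nodes. Nodes may synchronize in clusters, some clusters may rest while others move, and no such trajectory can be discarded. Lemma 1 shows that it suffices to test equilibria. It uses jet transversality, as in the theory of generic observability [13], and the notion of "almost every" from [14]. Once observability is established, the observer is of the known Kazantzis–Kravaris–Luenberger type [15]–[18].

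Sections II and III give the notation and the problem. Section IV proves global observability, and Section V constructs the observer and selects the sensors. Section VI treats smaller sensor sets, Section VII gives examples, and Section VIII concludes.

## II. Mathematical Preliminaries

### A. Notation

We write $\mathbb 1$ for the vector of ones, $\otimes$ for the Kronecker product, $D\varphi$ for a Jacobian, and $M^+$ for a pseudoinverse. Analytic means real analytic on the whole space, unless a domain is specified. The letter $c$ denotes positive constants that may change from line to line. By the Popov–Belevitch–Hautus (PBH) test, a pair $(M,E)$ is observable if and only if $E$ annihilates no eigenvector of $M$.

### B. Directed Hypergraphs and Signed Laplacians

Let $\mathcal V=\{1,\dots,N\}$. Each hyperedge $\epsilon\in\mathcal E$ has disjoint nonempty sets of tails $\mathcal T(\epsilon)$ and heads $\mathcal H(\epsilon)$. It carries a strength $\sigma_\epsilon>0$ and positive weight vectors $\alpha_\epsilon$ and $\beta_\epsilon$, on the tails and on the heads, each summing to one.

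Let $B_\epsilon\in\mathbb R^N$ be the indicator of $\mathcal H(\epsilon)$. Let $C_\epsilon$ be the row vector equal to $\alpha_\epsilon$ on the tails, $-\beta_\epsilon$ on the heads, and zero elsewhere. The Laplacian of the associated signed graph [12] is

$$\mathcal L=-\sum_{\epsilon\in\mathcal E}\sigma_\epsilon B_\epsilon C_\epsilon,\qquad \mathcal L\mathbb 1=0 .$$

We write $j\to i$ if some hyperedge has $i$ as a head and contains $j$, as a tail or a head. The *sinks* $\mathcal S_1,\dots,\mathcal S_\kappa$ are the strongly connected components of this digraph with no outgoing edge.

The weights are *non-cancelling* if $C_{\epsilon'}B_\epsilon\ne0$ whenever $\epsilon'$ contains a head of $\epsilon$ and $\mathcal H(\epsilon')\not\subseteq\mathcal H(\epsilon)$. Here $C_{\epsilon'}B_\epsilon$ is the tail weight minus the head weight that $\epsilon'$ places on $\mathcal H(\epsilon)$. Hence the condition holds for almost all $\alpha,\beta$. It holds for all $\alpha,\beta$ if each hyperedge has a single tail or a single head, as in the random hypergraphs of [1].

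### C. Generic Node Dynamics

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $\mathfrak d$. A property holds for *almost every* $f$ if, for every analytic $f_0$ and every $\mathfrak d\ge10nN^2$, it holds for $f=f_0+p$ with $p$ outside a Lebesgue null subset of $\mathcal P$. In particular, it holds for arbitrarily small perturbations of $f_0$. The null set may depend on the coupling, its weights, and the output function.

We use two standard facts.

- **Interpolation.** Taylor polynomials of order $R$ at $k$ distinct points can be prescribed by a polynomial of degree less than $k(R+1)$.
- **Parametric transversality.** If $(x,p)\mapsto\Theta(x,p)$ is a smooth submersion, then $0$ is a regular value of $\Theta(\cdot,p)$ for almost every $p$.

## III. Network model and problem formulation

The nodes have states $x_i\in\mathbb R^n$ and obey

$$\dot x_i=f(x_i)+G_i(x),\qquad i\in\mathcal V,\tag{1}$$

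where $f$ is analytic. The hyperdiffusive coupling and the output of a nonempty set $\mathcal O\subseteq\mathcal V$ of measured nodes are

$$G_i(x)=\sum_{\epsilon:\,i\in\mathcal H(\epsilon)}\sigma_\epsilon\, g\Big(\sum_jC_{\epsilon j}x_j\Big),\qquad Y(x)=\big(h(x_i)\big)_{i\in\mathcal O}.\tag{2}$$

We write (1) as $\dot x=F(x)$ and denote by $E_{\mathcal O}$ the matrix that selects the coordinates in $\mathcal O$.

**Assumption 1.** The functions $g$ and $h$ are analytic, $g(0)=0$, $\Gamma:=Dg(0)\ne0$, and $h$ is not constant.

The coupling and output functions in all examples of [1] satisfy this assumption. At a synchronous state $\bar x=\mathbb 1\otimes s$,

$$DF(\bar x)=I\otimes Df(s)-\mathcal L\otimes\Gamma,\qquad DY(\bar x)=E_{\mathcal O}\otimes Dh(s).\tag{3}$$

To include uncertainty, we consider

$$\dot x=F(x)+w(t),\qquad y=Y(x)+\nu(t),\qquad \|w\|\le\bar w,\quad\|\nu\|\le\bar\nu .$$

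The disturbance $w$ also covers parameter mismatches between the nodes.

An *estimator* is any rule that produces $\hat x(t)$ from $y|_{[0,t]}$. It is *robust with rate $\rho$* on a compact set $\mathcal X\subset\mathbb R^{nN}$ if there is a constant $c$ such that

$$\|x(t)-\hat x(t)\|\le c\,(e^{-\rho t}+\bar\nu+\bar w)\tag{4}$$

for all $\bar\nu,\bar w,t\ge0$ and all perturbed solutions that stay in $\mathcal X$ on $[0,t]$.

We also consider the prediction–correction observer of [1], with a gain that depends on the estimate:

$$\dot{\hat x}=F(\hat x)+L(\hat x)\big(y-Y(\hat x)\big).\tag{5}$$

It *converges locally with rate $\rho$* on $\mathcal X$ if there are $c,\delta>0$ with the following property. For $w=\nu=0$ and $\|x(0)-\hat x(0)\|\le\delta$, we have $\|x(t)-\hat x(t)\|\le ce^{-\rho t}\|x(0)-\hat x(0)\|$ as long as $x$ stays in $\mathcal X$.

*Observation problem.* Characterize the sets $\mathcal O$ for which such observers exist for every $\mathcal X$ and $\rho$, and find a smallest one.

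## IV. Observability Analysis

In Lemma 1 and Theorem 1, the maps $G$ and $Y$ are arbitrary analytic maps. We seek two properties.

- **(D)** Two solutions of (1) with equal outputs on an interval coincide.
- **(I)** If $\dot\xi=DF(x(t))\xi$ along a solution, and $DY(x(t))\xi(t)=0$ on an interval, then $\xi=0$.

Consider first a system with $k$ nodes,

$$\dot x_a=f(x_a)+G_a(x),\qquad a=1,\dots,k,\qquad f=f_0+p.\tag{6}$$

A solution on an open interval is *separated* if no two of its components are the same function of time. A node *rests* if its state is constant, and *moves* otherwise. Let $\mathcal Q$ be the set of states with pairwise distinct components. Solutions are analytic in time. Thus, outside a discrete set of times, a separated solution lies in $\mathcal Q$ and its moving nodes have nonzero velocity.

Fix $r\ge0$ and attach the following coordinates to node $a$:

- at level $0$, the state $x_a$;
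- at level $1$, the velocity $v_a=f(x_a)+G_a(x)$;
- at level $i+1$, for $1\le i\le r$, the partial derivatives of $f$ of order $i$ at $x_a$.

Together these coordinates range over a Euclidean space $\mathcal J$ and define an analytic map $\iota(x,p)\in\mathcal J$.

**Lemma 1.** Let $\mathfrak d\ge k(nk+2r+3)$. Let $\Psi:\mathcal J\to\mathbb R$ be analytic and not identically zero on the subspace $v_1=\dots=v_k=0$. Then, for almost every $p\in\mathcal P$, no separated solution of (6) satisfies $\Psi(\iota(x(t),p))\equiv0$.

*Proof.* Fix a set $S$ of nodes. It suffices to consider separated solutions whose resting nodes are exactly those in $S$.

*Step 1: moving nodes.* Let $\Phi:\mathcal J\to\mathbb R$ be analytic and independent of $v_b$ for all $b\in S$. We claim that the following holds for almost every $p$:

> If $\Phi$ is constant along such a solution, then its partial derivatives with respect to all coordinates of moving nodes vanish along that solution.

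Let $\Phi_m(x,p)$ be the $m$th Taylor coefficient in $t$ of $\Phi$ along the solution starting at $x$. Let $\mathcal Z\subset\mathbb R^{nk}\times\mathcal P$ be the set where $\Phi_1,\dots,\Phi_{nk+1}$ vanish and have independent differentials. It is a submanifold of dimension $\dim\mathcal P-1$, so its projection to $\mathcal P$ is null. We show that every counterexample to the claim gives a point of $\mathcal Z$.

Let $\ell$ be the highest level at which a partial derivative of $\Phi$, with respect to a coordinate of a moving node, is not identically zero along the solution. Let $a$ be such a node. Shift time so that this derivative is nonzero at $t=0$, $x(0)\in\mathcal Q$, and $v:=v_a(0)\ne0$.

Given $1\le m\le nk+1$, put $\mu=m+\ell-1$ and take a homogeneous polynomial map $\phi$ of degree $\mu$. Choose $\delta p\in\mathcal P$ whose Taylor polynomial of order $\mu+r+1$ is $\phi(\cdot-x_a(0))$ at $x_a(0)$ and zero at every other $x_b(0)$. This is possible because $\mu+r+1\le nk+2r+2$.

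Vary $p$ in the direction $\delta p$, keeping $x(0)$ fixed. The variational equation gives

$$\begin{aligned}
\delta x_a&=\phi(v)\,t^{\mu+1}/(\mu+1)+O(t^{\mu+2}),\\
\delta v_a&=\phi(v)\,t^{\mu}+O(t^{\mu+1}),\\
\delta[\partial^\gamma f(x_a)]&=\partial^\gamma\phi(v)\,t^{\mu-|\gamma|}+O(t^{\mu-|\gamma|+1}),\qquad1\le|\gamma|\le\ell-1 .
\end{aligned}$$

For $b\ne a$, we have $\delta v_b=O(t^{\mu+1})$, and all other coordinates of node $b$ vary by $O(t^{\mu+2})$.

Thus the level-$\ell$ coordinates of node $a$ vary at order $t^m$. Every other coordinate either varies by $O(t^{m+1})$, or the corresponding partial derivative of $\Phi$ vanishes along the solution. When $\ell=0$, the latter applies to all velocities, by the choice of $\ell$ and the assumption on $\Phi$.

The leading coefficient of the level-$\ell$ variation can be prescribed freely. Indeed, take linear coordinates in which $v$ is the first basis vector. Among the derivatives of order $|\gamma|$ of the monomial $z^\gamma z_1^{\mu-|\gamma|}$, only $\partial^\gamma$ is nonzero at $v$. For $\ell\le1$, use $\gamma=0$.

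We can therefore make the variation of $\Phi$ equal to $t^m+O(t^{m+1})$. On these $nk+1$ directions, the differentials of $\Phi_1,\dots,\Phi_{nk+1}$ form a triangular matrix with unit diagonal. Hence $(x(0),p)\in\mathcal Z$, which proves the claim.

*Step 2: resting nodes.* Let $\Psi_S$ be obtained from $\Psi$ by setting $v_b=0$ for $b\in S$. By hypothesis $\Psi_S\not\equiv0$. For each partial derivative $\Phi$ of $\Psi_S$, including $\Psi_S$ itself, define

$$\Theta_\Phi(x,p)=\big((v_b)_{b\in S},\ \Phi(\iota(x,p))\big)\in\mathbb R^{n|S|+1}$$

on the open set where $x\in\mathcal Q$ and $d\Phi\ne0$ at $\iota(x,p)$. By interpolation, $\iota$ is a submersion there. Since $\Phi$ does not depend on $(v_b)_{b\in S}$, so is $\Theta_\Phi$.

Discard the countably many null sets of $p$ for which $0$ is not a regular value of some $\Theta_\Phi(\cdot,p)$. Discard also the null sets given by Step 1 for these $\Phi$ and for the components of $G_b$, $b\in S$.

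Suppose that $\Psi$, and hence $\Psi_S$, vanishes along a solution. By analyticity, not all partial derivatives of $\Psi_S$ vanish along it. So some $\Phi$ vanishes along the solution while $d\Phi$ does not. Choose a time at which $x(t)\in\mathcal Q$ and $d\Phi\ne0$. Then $\Theta_\Phi(x(t),p)=0$.

For $b\in S$, the function $G_b(x)=-f(x_b)$ is constant along the solution. By Step 1, $\partial v_b/\partial x_a=\partial G_b/\partial x_a=0$ for every moving node $a$. Also $\partial(\Phi\circ\iota)/\partial x_a=0$. This follows from Step 1 and from the fact that the coordinates of resting nodes on which $\Phi$ depends do not involve $x_a$.

So the derivative of $\Theta_\Phi(\cdot,p)$ has rank at most $n|S|$. This contradicts regularity. ∎

For a partition $\pi$ of the nodes, let $\Delta_\pi=\{x:x_i=x_j\text{ whenever }i\sim j\}$. This polydiagonal is *balanced* if $G(\Delta_\pi)\subseteq\Delta_\pi$. The *doubled network* consists of two uncoupled copies of (1), with states $x,x'$ and nodes $i,i'$.

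**Theorem 1.** Let $G$ and $Y$ be analytic, and consider the following hypotheses.

- **H1)** Every balanced polydiagonal of the doubled network on which $Y(x)=Y(x')$ identically is contained in $\{x=x'\}$.
- **H2)** Every balanced polydiagonal $\Delta_\pi$ of the network contains a point $\bar x$ for which $\big(\operatorname{diag}(A_1,\dots,A_N)+DG(\bar x),\,DY(\bar x)\big)$ is observable, for some matrices with $A_i=A_j$ whenever $i\sim j$.

For almost every $f$, H1 implies (D) and H2 implies (I). Both hypotheses hold if

$$\big(I\otimes A+DG(\bar x),\ DY(\bar x)\big)\tag{7}$$

is observable for one matrix $A$ and one synchronous state $\bar x$.

*Proof.* Given a solution of the network or of the doubled network, let $\pi$ group the nodes with identical trajectories. Choose a representative of each class and restrict its coupling to $\Delta_\pi$. The representatives form a separated solution of a system (6), and only finitely many such systems occur. We use Lemma 1 with $k\le2N$, $r=0$, and with $k\le N$, $r=nN-1$. The bound $\mathfrak d\ge10nN^2$ covers both cases.

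For $i\sim j$, the function $G_i-G_j$ vanishes along the solution and depends only on level $0$. By Lemma 1 it vanishes on $\Delta_\pi$, so $\Delta_\pi$ is balanced. If two solutions have equal outputs, the same argument shows that $Y(x)-Y(x')$ vanishes on their polydiagonal. Then H1 gives (D).

For (I), define $Y_0=Y$, $Y_{m+1}=DY_m\,F$, and

$$\Omega=[DY_0;\dots;DY_{nN-1}].$$

The entries of $\Omega$ are polynomials in the derivatives of $f$ of order less than $nN$ at $x_1,\dots,x_N$, with coefficients analytic in $x$. The same polynomials apply when the nodes have different vector fields $f_i$. Substituting the coordinates of the classes of $\pi$, we obtain an analytic function $\Psi=\det(\Omega^{\mathrm T}\Omega)$ on $\mathcal J$.

Take $\bar x$ and $A_i$ from H2 and set

$$f_i(z)=A_i(z-\bar x_i)-G_i(\bar x).$$

Since $\Delta_\pi$ is balanced, these fields agree within each class. They therefore define a point of $\mathcal J$, at which all velocities are zero. At that point $\Omega$ is the Kalman matrix of the pair in H2, so $\Psi\ne0$.

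By Lemma 1, $\Omega$ has full column rank at some time along every solution. If $DY\xi\equiv0$, differentiation in time gives $\Omega\xi\equiv0$. Hence $\xi=0$.

Finally, suppose that (7) is observable. A synchronous state lies in every polydiagonal, so H2 holds. Let $\Delta$ be a polydiagonal as in H1. It is invariant under $I\otimes A$ and under the Jacobian of the doubled coupling at $(\bar x,\bar x)$. Therefore $\{\xi-\xi':(\xi,\xi')\in\Delta\}$ is invariant under $I\otimes A+DG(\bar x)$. Differentiating $Y(x)=Y(x')$ along $\Delta$ shows that $DY(\bar x)$ annihilates this subspace. It is thus zero, which is H1. ∎

**Remark 1.** Theorem 1 covers synchronization-invasive couplings. Hypothesis H1 is necessary for (D) for every $f$, because balanced polydiagonals are flow-invariant. Hypothesis H2 is necessary for (I) whenever each balanced polydiagonal contains an equilibrium. The fact that $\Delta_\pi$ is balanced is a fixed-coupling analogue of the theorem of [6].

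For hyperdiffusive coupling, the test (7) reduces to the Laplacian.

**Lemma 2.** Let $(\mathcal L,E_{\mathcal O})$ be observable, $\Gamma\ne0$, and $\Xi\ne0$. Then $(I\otimes A-\mathcal L\otimes\Gamma,\ E_{\mathcal O}\otimes\Xi)$ is observable for some $A$.

*Proof.* Choose a basis $u_1,\dots,u_n$ in which every diagonal entry $\Gamma_{kk}$ is nonzero and every $\Xi u_k$ is nonzero. A generic basis works, since each condition asks that a nonzero rational function of the basis not vanish. In this basis let $A=\tau\operatorname{diag}(1,\dots,n)$.

Suppose the pair is unobservable for a sequence $\tau\to\infty$. There are then unit eigenvectors $\sum_k\xi_k\otimes u_k$, with eigenvalues $\lambda$, such that

$$(\tau k-\lambda)\xi_k=\sum_l\Gamma_{kl}\mathcal L\xi_l,\qquad\sum_kE_{\mathcal O}\xi_k\otimes\Xi u_k=0 .$$

Pass to a convergent subsequence and choose $k$ such that $\xi_k$ has a nonzero limit. Then $\tau k-\lambda$ is bounded, so $|\tau l-\lambda|\to\infty$ and $\xi_l\to0$ for all $l\ne k$. The limit of $\xi_k$ is an eigenvector of $\Gamma_{kk}\mathcal L$ annihilated by $E_{\mathcal O}$. This contradicts the PBH test. ∎

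## V. Design of the observer

### A. Existence

**Theorem 2.** Let Assumption 1 hold, and fix any hypergraph and any weights. Consider the following statements.

1. The pair $(\mathcal L,E_{\mathcal O})$ is observable.
2. For every compact $\mathcal X$ and every $\rho>0$, there is an estimator that is robust with rate $\rho$ on $\mathcal X$.
3. For every compact $\mathcal X$ and every $\rho>0$, there is a $C^1$ gain for which (5) converges locally with rate $\rho$ on $\mathcal X$.

For almost every $f$, statement 1 implies statements 2 and 3. The estimator can be taken as

$$\dot\zeta=-\Lambda\zeta+Ky,\qquad\hat x=\Pi(\zeta),\qquad\zeta\in\mathbb R^{2nN+1},\tag{8}$$

with $\Lambda$ diagonal and positive and $\Pi$ globally Lipschitz.

Conversely, for every $f$ such that $\dot s=f(s)$ has a solution bounded on $[0,\infty)$, each of statements 2 and 3 implies statement 1.

*Proof. Sufficiency.* Choose $s$ with $Dh(s)\ne0$. By (3), Lemma 2, and Theorem 1, properties (D) and (I) hold for almost every $f$. The construction that follows is that of [16]–[18]. We include it for completeness.

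Let $\mathcal X'$ be a closed ball with $\mathcal X$ in its interior, and let $\mathcal B\supset\mathcal X'$ be an open ball. Multiply $F$ and $Y$ by a smooth compactly supported function equal to one on $\mathcal B$, and let $\varphi_t$ be the resulting flow. The first two derivatives of $Y\circ\varphi_{-\tau}$ are bounded by $ce^{\lambda_0\tau}$ for some $\lambda_0$. For $\omega=(\lambda,b)$, with $\lambda>\max(\lambda_0,\rho)$ and $b$ a vector, define

$$T_\omega(x)=\int_0^\infty e^{-\lambda\tau}\,b^{\mathrm T}Y(\varphi_{-\tau}(x))\,d\tau .$$

This function is analytic in $\omega$. It is $C^2$ in $(x,\omega)$, and so are all its $\omega$-derivatives. It satisfies $DT_\omega F=-\lambda T_\omega+b^{\mathrm T}Y$.

Let $\psi(z,\omega)$ be either $T_\omega(x)-T_\omega(x')$ with $x\ne x'$ in $\mathcal B$, or $DT_\omega(x)\xi$ with $x\in\mathcal B$ and $\xi\ne0$. In both cases $z$ ranges over an open subset of $\mathbb R^{2nN}$. By (D), (I), and uniqueness of the Laplace transform, $\psi(z,\cdot)\not\equiv0$ for every $z$.

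Suppose that $\psi(z,\omega_i)=0$ for $i=1,\dots,2nN+1$. For each $i$, some $\omega$-derivative of $\psi$ vanishes at $(z,\omega_i)$ and has nonzero $\omega$-gradient there. Such tuples $(z,\omega_1,\dots,\omega_{2nN+1})$ therefore lie in countably many $C^1$ submanifolds of codimension $2nN+1$. Their projections along $z$ are null.

Hence, for almost all choices of the $\omega_i$, the map $T=(T_{\omega_i})_i$ is an injective immersion on $\mathcal B$. There it satisfies

$$DT\,F=-\Lambda T+KY,$$

where $\Lambda=\operatorname{diag}(\lambda_i)$ and $K$ has rows $b_i^{\mathrm T}$. The map $T$ is bi-Lipschitz on $\mathcal X'$. Extend its inverse, componentwise, to a globally Lipschitz map $\Pi$.

While $x\in\mathcal X$, the filter (8) satisfies

$$\frac d{dt}\big(\zeta-T(x)\big)=-\Lambda\big(\zeta-T(x)\big)+K\nu-DT(x)w .$$

Consequently, for every $\zeta(0)$,

$$\|x(t)-\hat x(t)\|\le c\,\big(e^{-\rho t}\|\zeta(0)-T(x(0))\|+\bar\nu+\bar w\big).$$

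Taking $\zeta(0)=0$ gives statement 2.

For statement 3, set $L=DT^+K$ on $\mathcal X'$ and extend it in a $C^1$ way. Let $\eta=T(x)-T(\hat x)$, and let $Q$ be the orthogonal projection onto the complement of the range of $DT(\hat x)$. Then

$$\dot\eta=-\Lambda\eta+QK\big(Y(x)-Y(\hat x)\big),\qquad\|Q\eta\|\le c\|x-\hat x\|^2 .$$

It follows that

$$\tfrac12\tfrac d{dt}\|\eta\|^2\le-(\min_i\lambda_i)\|\eta\|^2+c\|\eta\|^3 .$$

Since $\min_i\lambda_i>\rho$, a small initial error decays with rate $\rho$, and $\hat x$ remains in $\mathcal X'$.

*Necessity.* Let $x^0(t)=\mathbb 1\otimes s(t)$ be a bounded synchronous solution. Let $\mathcal X$ be a closed ball containing its unit neighborhood, and let $\ell>0$ bound $\|DF\|$ on $\mathcal X$.

Suppose that the unobservable subspace $\mathcal U$ of $(\mathcal L,E_{\mathcal O})$ is nonzero. By (3), $\mathcal U\otimes\mathbb R^n$ is invariant under $DF(x^0(t))$ and annihilated by $DY(x^0(t))$. There is thus a variational solution with

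$$\|\xi(0)\|=1,\qquad DY\xi\equiv0,\qquad\|\xi(t)\|\ge e^{-\ell t}.$$

This $\xi$ also solves the linearized error equation of (5), whatever the gain. Local convergence with rate $\rho$ therefore requires $\rho\le\ell$, and statement 3 fails.

Next fix $t$, and let $x^1$ be the solution starting at $x^0(0)+e^{-4\ell t}\xi(0)$. By Gronwall's inequality, $x^1$ stays in $\mathcal X$ on $[0,t]$ and $\|x^1(t)-x^0(t)\|\ge e^{-5\ell t}$. The outputs of $x^0$ and $x^1$ agree to first order in the initial displacement, so they differ by at most $ce^{-6\ell t}$ on $[0,t]$.

The same data can thus come from either solution with $\bar\nu=ce^{-6\ell t}$. Then (4) gives $e^{-5\ell t}\le c(e^{-\rho t}+e^{-6\ell t})$ for all $t$. This is impossible for $\rho>5\ell$, so statement 2 fails. ∎

**Remark 2.** Some values of $f$ must be excluded. Take Lorenz nodes, an odd coupling acting componentwise, and $h$ equal to the third variable. Changing the sign of the first two variables at every node preserves the outputs, even when $\mathcal O=\mathcal V$.

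### B. Selection of the Measured Nodes

Theorem 2 reduces sensor selection to a question about an $N\times N$ matrix. For generic strengths this question has an explicit answer.

**Theorem 3.** Let $\alpha,\beta$ be non-cancelling. For all $\sigma$ outside the zero set of a nonzero polynomial, $(\mathcal L,E_{\mathcal O})$ is observable if and only if

- **(a)** $\mathcal O$ meets every sink, and
- **(b)** no nonzero vector of $\ker\mathcal L$ vanishes on $\mathcal O$.

The least cardinality of such a set is

$$m^\star=\max_{J\subseteq\{1,\dots,\kappa\}}\Big(|J|+\dim\big\{v\in\ker\mathcal L:\ v=0\text{ on }\textstyle\bigcup_{j\in J}\mathcal S_j\big\}\Big).\tag{9}$$

Algorithm 1 returns an optimal set, in polynomial time for rational data. Conditions (a) and (b) are necessary for all weights.

**Algorithm 1: Sensor selection**

1. Compute the sinks and a matrix $Z\in\mathbb R^{N\times d}$ whose columns form a basis of $\ker\mathcal L$.
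2. By matroid intersection, find a largest set of nodes that lie in distinct sinks and index independent rows of $Z$.
3. Extend this set to $d$ nodes that index independent rows of $Z$.
4. Add one node from each sink not yet met, and return the result.

*Proof.* The vectors supported on a sink form an $\mathcal L$-invariant subspace, so (a) is necessary. Condition (b) is the PBH test at the eigenvalue zero. It remains to show that (a) implies the PBH test at the nonzero eigenvalues. We use a rank-one argument in the spirit of [8].

Put $M=-\mathcal L$. The polynomial $\det(zI-M)\in\mathbb R[z,\sigma]$ is homogeneous and monic in $z$. Its irreducible factors can be taken to have the same properties. Each factor $q\ne z$ therefore involves some $\sigma_\epsilon$. Fix such a pair $q,\epsilon$.

Call $\epsilon=\epsilon_0,\epsilon_1,\dots,\epsilon_k$ a *chain* if each $\epsilon_{l+1}$ contains a head of $\epsilon_l$, and $\epsilon_k$ has a head $o\in\mathcal O$. By (a), a chain exists. Take a shortest one. Then $\mathcal H(\epsilon_{l+1})\not\subseteq\mathcal H(\epsilon_l)$, since otherwise $\epsilon_{l+1}$ could be deleted. By non-cancellation, $C_{\epsilon_{l+1}}B_{\epsilon_l}\ne0$.

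Every nonzero term in the expansion of $(M^kB_\epsilon)_o$ corresponds to a chain. No reordering of $\epsilon_1,\dots,\epsilon_k$ contributes, because reaching some $\epsilon_l$ before step $l$ would give a shorter chain. So the coefficient of $\sigma_{\epsilon_1}\cdots\sigma_{\epsilon_k}$ is $\prod_lC_{\epsilon_{l+1}}B_{\epsilon_l}\ne0$. Expanding the resolvent in powers of $1/z$, we conclude that

$$\chi(z,\sigma)=\big(\operatorname{adj}(zI-M)B_\epsilon\big)_o$$

is a nonzero polynomial.

By Cramer's rule, $\chi$ is the determinant of $zI-M$ with column $o$ replaced by $B_\epsilon$. Column operations remove the term $\sigma_\epsilon B_\epsilon C_\epsilon$, so $\chi$ does not involve $\sigma_\epsilon$. Hence $q$ does not divide $\chi$, and their resultant in $z$ is a nonzero polynomial in $\sigma$.

Wherever this resultant is nonzero, $\chi\ne0$ at every root $z$ of $q$. The adjugate is then nonzero, so the eigenspace is a line. This line is spanned by $\operatorname{adj}(zI-M)B_\epsilon$, whose entry $o$ is nonzero. Multiplying the resultants over all $q$ and $\mathcal O$ proves the criterion.

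For the minimum, let $\operatorname{rk}(U)$ be the rank of the rows of $Z$ indexed by $U$. Condition (b) says that $\operatorname{rk}(\mathcal O)=d$. Let $\mu$ be the size of the set found in step 2.

A feasible $\mathcal O$ contains one node from each sink. These $\kappa$ nodes have rank at most $\mu$, so at least $d-\mu$ further nodes are needed. Algorithm 1 returns a feasible set with at most $d+\kappa-\mu$ nodes. Thus $m^\star=d+\kappa-\mu$.

Rado's theorem on independent partial transversals [20] gives

$$\mu=\min_J\Big(\operatorname{rk}\big(\textstyle\bigcup_{j\in J}\mathcal S_j\big)+\kappa-|J|\Big),$$

and (9) follows. Step 2 is the intersection of a linear matroid and a partition matroid, which takes polynomial time [20]. ∎

**Remark 3.** By the Cauchy–Binet formula, for generic $\sigma$, condition (b) holds exactly when there are $N-|\mathcal O|$ hyperedges with two properties: their head indicators $B_\epsilon$ are independent, and their rows $C_\epsilon$ are independent on the unmeasured nodes. For all weights,

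$$m^\star\ge\dim\ker\mathcal L\ge N-\dim\operatorname{span}\{B_\epsilon\}.\tag{10}$$

**Remark 4.** The procedure of [1] always places sensors in the root components. This is a feature of its sequential design and is not necessary. For the single edge $1\to2$, the set $\mathcal O=\{2\}$ satisfies statement 1 of Theorem 2.

## VI. Observing under measurement uncertainties

We now ask what is lost when (b) fails. Set $w=0$ and define

$$\mathcal R(\bar\nu)=\inf_{\text{estimators}}\ \liminf_{t\to\infty}\ \sup\|x(t)-\hat x(t)\|,$$

where the supremum is over noises bounded by $\bar\nu$ and solutions that stay in $\mathcal X$ on $[0,t]$. A robust estimator, with any rate, gives $\mathcal R(\bar\nu)\le c\bar\nu$.

The next result requires no genericity. Its second part uses moment matching, as do the lower bounds for super-resolution [19].

**Theorem 4.** Let Assumption 1 hold, and suppose that

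- **H1)** $f(s)=0$, the matrix $A=Df(s)$ has an eigenvalue with positive real part, and $\mathcal X$ is a neighborhood of $\bar x=\mathbb 1\otimes s$.

Then the following bounds hold for all small $\bar\nu$.

1. If (b) fails, then $\mathcal R(\bar\nu)\ge c\,\bar\nu^{1/3}$.
2. Suppose that a set $U$ of $k$ unmeasured nodes has identical incoming hyperedges, and that $r$ hyperedges in total contain a node of $U$. Then $\mathcal R(\bar\nu)\ge c\,\bar\nu^{1/(2q+1)}$ for every integer $q\ge1$ with $qr<k$.

*Proof.* It suffices to find two solutions in $\mathcal X$, defined on $(-\infty,0]$, whose outputs differ by at most $2\bar\nu$ and whose states at time $0$ are far apart. After a time shift, their average output is compatible with both. So $\mathcal R(\bar\nu)$ is at least half their distance at time $0$.

Let $J=DF(\bar x)$. Let $P$ and $P_1$ be the spectral projections of $J$ and $A$ for the eigenvalues with positive real part. Choose $\lambda>0$ smaller than all these real parts. Let $\mathcal W$ be the space of continuous functions on $(-\infty,0]$ with finite norm $\sup_te^{-\lambda t}\|u(t)\|$, and let $\mathcal W^1=\{u\in\mathcal W:\dot u\in\mathcal W\}$.

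Scalar functions in $\mathcal W$ form a Banach algebra. Hence

$$\mathcal N(u)=\big(\dot u-F(\bar x+u),\ Pu(0)\big)$$

is analytic near zero as a map from $\mathcal W^1$ to $\mathcal W\times\operatorname{im}P$. Its derivative at zero is invertible, because $J-\lambda I$ is hyperbolic with unstable subspace $\operatorname{im}P$. So $\mathcal N$ has a smooth local inverse. The same is true of the single-node map

$$\mathcal N_1(u)=\big(\dot u-f(s+u),\ P_1u(0)\big).$$

Fix $0\ne\eta\in\operatorname{im}P_1$. For $v\in\ker\mathcal L$, equation (3) gives $v\otimes\eta\in\operatorname{im}P$. Define

$$u^\delta=\mathcal N^{-1}(0,\ \delta\,v\otimes\eta).$$

For small $\delta$, the function $\bar x+u^\delta$ is a solution in $\mathcal X$, and $\partial_\delta u^\delta|_{\delta=0}=v\otimes e^{At}\eta$.

*Part 1.* Take $v\ne0$ in $\ker\mathcal L$ vanishing on $\mathcal O$. The output, as an element of $\mathcal W$ after subtracting $Y(\bar x)$, is smooth in $\delta$ and has zero derivative at $\delta=0$. The outputs for $\delta$ and $-\delta$ therefore differ by $O(\delta^3)$. The states at time $0$ differ by at least $c\delta$. Taking $\delta$ proportional to $\bar\nu^{1/3}$ proves the bound.

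*Part 2.* By the Borsuk–Ulam theorem, a continuous odd map from the sphere $S^{k-1}$ to $\mathbb R^{qr}$ has a zero when $qr<k$. So there is a unit vector $v$ supported on $U$ such that

$$\sum_{j\in U}C_{\epsilon j}v_j^{\,m}=0\qquad\text{for all }\epsilon\text{ and }m=1,3,\dots,2q-1.\tag{11}$$

In particular $v\in\ker\mathcal L$.

Along $\bar x+u^\delta$, all nodes of $U$ receive the same coupling input $b_\delta\in\mathcal W$, with $b_\delta=O(\delta)$. For $i,j\in U$, rows $i$ and $j$ of $\mathcal L$ are equal. The map $u\mapsto u_i-u_j$ therefore intertwines $J$ with $A$, and hence $P$ with $P_1$. It follows that

$$P_1u_j^\delta(0)=\eta_\delta+\delta v_j\eta,\qquad j\in U,$$

with $\eta_\delta=O(\delta)$ independent of $j$. Consequently $u_j^\delta=\phi_\delta(\delta v_j)$, where

$$\phi_\delta(a)=\mathcal N_1^{-1}(b_\delta,\ \eta_\delta+a\eta).$$

Each derivative of $\phi_\delta$ in $a$ is bounded uniformly for small $\delta$ and $a$.

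Define $\tilde u_j=\phi_\delta(-\delta v_j)$ for $j\in U$, and $\tilde u_j=u^\delta_j$ otherwise. This change leaves the output unaltered. Moreover, every node still satisfies

$$\dot{\tilde u}_j=f(s+\tilde u_j)+G_j(\bar x+u^\delta).$$

By Taylor's formula and (11), the argument of $g$ on each hyperedge changes by $O(\delta^{2q+1})$ in $\mathcal W$. Thus $\mathcal N(\tilde u)=(O(\delta^{2q+1}),\,P\tilde u(0))$.

The exact solution $u'=\mathcal N^{-1}(0,P\tilde u(0))$ is therefore within $O(\delta^{2q+1})$ of $\tilde u$. Its output differs from that of $u^\delta$ by $O(\delta^{2q+1})$. Since $P_1(u_j^\delta(0)-\tilde u_j(0))=2\delta v_j\eta$, the two states at time $0$ differ by at least $c\delta$. Taking $\delta$ proportional to $\bar\nu^{1/(2q+1)}$ completes the proof. ∎

Under H1, then, fewer than $\dim\ker\mathcal L$ sensors never give a robust estimator, at any rate and however strong the coupling. With exact data the sinks alone generically suffice, as the results of [2]–[4] suggest.

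**Theorem 5.** Let Assumption 1 hold. For almost all weights $(\alpha,\beta,\sigma)$ and, given these, almost every $f$, condition (a) implies (D). In that case, for every compact $\mathcal X$ there are $c,\theta>0$ such that $\mathcal R(\bar\nu)\le c\,\bar\nu^\theta$.

*Proof.* We verify H1 of Theorem 1. Let $\Delta$ be a polydiagonal as in that hypothesis. Since $h$ is not constant, $i\sim i'$ for every $i\in\mathcal O$.

Suppose that $i\sim i'$, so that $G_i(x)=G_i(x')$ on $\Delta$. Let $(u,u')$ be the indicator of any class, and put $z=u-u'\in\{-1,0,1\}^N$. Differentiating at the origin and using $\Gamma\ne0$ gives

$$\sum_{\epsilon:\,i\in\mathcal H(\epsilon)}\sigma_\epsilon C_\epsilon z=0 .$$

The left side is a polynomial in the weights. It vanishes identically only if $z$ is constant on each of these hyperedges. There are finitely many $z$, so for almost all weights $z$ must be constant on each of them.

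As $z_i=0$, we obtain $z_j=0$ whenever $j\to i$. This holds for every class, so $j\sim j'$. By (a), the conclusion propagates to all nodes. Theorem 1 now gives (D).

Let $\varphi_t$ be the flow of $F$. For small $\tau>0$, the function

$$V(x,x')=\int_0^\tau\|Y(\varphi_{-t}x)-Y(\varphi_{-t}x')\|^2\,dt$$

is analytic on a neighborhood of the square of a closed ball containing $\mathcal X$. It vanishes only when $x=x'$. The Łojasiewicz inequality [21] gives $\|x-x'\|\le cV(x,x')^{\theta/2}$ on that square, for some $\theta>0$.

Let $\hat x(t)\in\mathcal X$ be a least-squares fit to the data on $[t-\tau,t]$. Then $V(x(t),\hat x(t))\le4\tau\bar\nu^2$, and the bound follows. ∎

## VII. Application to opinion dynamics

The opinion model in [1] has $f(x)=-x+2\tanh x$ and a coupling function with $g'(0)>0$. Since $f'(0)=1$, the neutral opinion is linearly unstable. Theorem 4 thus applies to this model exactly, and to all its small perturbations. It also applies to Lorenz nodes with the parameters of [1]. Below, $\mathcal X$ is a neighborhood of the neutral consensus and $h(x)=x$.

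*Pairwise interactions.* For a strongly connected digraph, $\ker\mathcal L$ is spanned by $\mathbb 1$, so $m^\star=1$. For almost all strengths and almost every $f$, any single individual suffices for a robust global observer.

*Three-body interactions.* Take a ring with nodes $a_i,b_i,c_i$ and hyperedges

$$\{a_i\}\to\{b_i,c_i\},\qquad\{b_i,c_i\}\to\{a_{i+1}\}.$$

It is strongly connected but has only $2N/3$ hyperedges. By (10) and Theorem 4, a robust estimator needs at least $N/3$ sensors, for all weights. If each hyperedge is replaced by pairwise edges from its tails to its heads, one sensor generically suffices.

*Two groups.* Split the nodes into groups $\mathcal V_1,\mathcal V_2$ of odd size $k=N/2\ge3$, with the two hyperedges $\mathcal V_1\to\mathcal V_2$ and $\mathcal V_2\to\mathcal V_1$. For generic weights, $\mathcal L$ has rank two and there is one sink, so $m^\star=N-2$. For almost every small perturbation of $f$:

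- one sensor determines all opinions from exact data (Theorem 5);
- with one sensor, $\mathcal R(\bar\nu)\ge c\,\bar\nu^{2/N}$ (Theorem 4, with $U$ the unmeasured group, $r=2$, and $q=(k-1)/2$);
- with any $N-3$ or fewer sensors, $\mathcal R(\bar\nu)\ge c\,\bar\nu^{1/3}$ (Theorem 4);
- with $N-2$ sensors chosen by Algorithm 1, $\mathcal R(\bar\nu)\le c\,\bar\nu$ (Theorems 2 and 3).

## VIII. Conclusions

Under Assumption 1, and for almost every node dynamics with a bounded trajectory, the signed Laplacian decides whether a hyperdiffusive network admits robust global observers with arbitrary rate. For generic weights, (9) gives the exact number of sensors. Reachability then governs reconstruction from exact data, while the kernel of the Laplacian governs sensitivity to noise. Hyperedges with several heads can make that kernel large even in a strongly connected network.

The results have three limitations. First, the sufficiency statements are generic and do not certify a prescribed $f$, such as the unperturbed Lorenz system. Second, the observers are centralized, and we give no bound on the constant in (4). Third, when (a) holds and (b) fails, we bound the noise exponent but do not determine it.
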